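\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{theoremA}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tb}{\textbf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Span}{span}

\title{Nystr\"om Kernel Stein Discrepancy Tests\\ via Gram--Schmidt Residuals}
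\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests built on kernel Stein discrepancy (KSD) take quadratic time, and the Nystr\"om method reduces this cost. Kalinke, Szab\'o, and Sriperumbudur (2026) showed that the accelerated test keeps the asymptotic level and the local consistency of the exact one. Their analysis rests on concentration inequalities for covariance operators and for sums in Hilbert space. We give a short, self-contained proof that needs neither. Orthogonality of martingale differences bounds the Nystr\"om error by the Gram--Schmidt residuals of the sampled features, Bessel's inequality bounds these residuals, and Markov's inequality then gives local consistency. The behavior under the null follows from the law of large numbers and the classical limits for the exact test. The proof recovers the same separation rate with slightly fewer Nystr\"om points, and it does not use the assumption that the feature map is sub-Gaussian.
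\end{abstract}

\section{Introduction}\label{sec:intro}

A goodness-of-fit (GoF) test uses $n$ observations from an unknown distribution $\P$ to decide between $H_0:\P=\P_0$ and $H_1:\P\ne\P_0$, for a given target $\P_0$. Kernel Stein discrepancy (KSD; \citealp{chwialkowski16,liu16}) provides such tests even when the density of $\P_0$ is known only up to a constant. The usual statistic is the squared norm of an empirical mean in a reproducing kernel Hilbert space (RKHS), and its threshold is obtained by the wild bootstrap \citep{dehling94}. The statistic and each bootstrap draw cost $\O(n^2)$ operations.

The Nystr\"om method \citep{williams01} lowers the cost to $\O(mn+m^3)$ by projecting onto the span of $m$ randomly selected features. It was analyzed for mean embeddings with bounded kernels by \citet{chatalic22}, for two-sample testing by \citet{chatalic25}, and for KSD estimation by \citet{kalinke25}. The main result of \citet{kalinke26} is that the accelerated KSD test is locally consistent at the separation rate of the quadratic-time test (their Theorem~23 and Corollary~26). They also show that its bootstrap has the correct limit (their Theorem~21).

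To the best of our knowledge, theirs is the only proof of these statements. It follows the route of \citet{rudi15} and \citet{chatalic22}: one inserts a regularized covariance operator into the projection error, and bounds separately an operator norm and the norm of a whitened average. The first factor calls for concentration of empirical covariance operators. The second calls for a Bernstein inequality in Hilbert space and, since Stein kernels are typically unbounded, for Orlicz norm estimates of the whitened features. Both steps use a sub-Gaussian assumption on the feature map, and much of the work is imported from \citet[Theorem~2 and Lemma~B.1]{kalinke25}.

We instead reveal the Nystr\"om points one at a time and record how far each feature is from the span of its predecessors. This leads to two \tb{contributions}.
\begin{enumerate}[label=(\roman*)]
\item We bound the mean squared Nystr\"om error (Proposition~\ref{prop:error}) through two inequalities for these distances (Lemma~\ref{lem:gs}), each proved in a few lines. Local consistency, with or without the bootstrap, then follows from Markov's inequality (Theorem~\ref{thm:power} and Corollary~\ref{cor:power}).
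\item We obtain the null limits of the accelerated statistic and of its bootstrap from one covering argument (Theorem~\ref{thm:null}). In particular, the test has asymptotic level $\alpha$ whenever $m\to\infty$.
\end{enumerate}
No earlier result on the Nystr\"om method is used. Our hypotheses are implied by those of \citet{kalinke26}; Table~\ref{tab:overview} compares them. The ideas closest to Lemma~\ref{lem:gs} are credited in Remark~\ref{rem:credit}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Summary & \citet{kalinke26} & This article\\
\midrule
Local consistency, polynomial decay & $m=\omega\big((n\log^3n)^{\frac1{2-\gamma}}\big)$ & $m=\Omega\big((n\log^{1-\gamma}n)^{\frac1{2-\gamma}}\big)$\\
Local consistency, exponential decay & $m=\omega(\sqrt n\log^2n)$ & $m=\Omega(\sqrt n\log n)$\\
A.s.\ bootstrap limit, polynomial decay & $m=\omega\big(\log^{\frac3{1-\gamma}}n\big)$ & $m=\omega(\log n)$, any spectrum\\
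A.s.\ bootstrap limit, exponential decay & $m=\omega(\log^4n)$ & $m=\omega(\log n)$, any spectrum\\
Sub-Gaussian feature map & assumed & not assumed\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions in the two analyses. The exponent $\gamma$ is that of Theorem~\ref{thm:power}.}\label{tab:overview}
\end{table}

The \tb{structure} of the article is the following. Section~\ref{sec:notations} fixes notations and Section~\ref{sec:background} describes the tests. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. The appendix contains the classical limit theorem for the quadratic-time test.

\section{Notations}\label{sec:notations}

Let $[n]=\{1,\dots,n\}$, let $\mathbf 1_n\in\R^n$ be the all-ones vector, and let $\mathbf 1_{\{\cdot\}}$ be the indicator of an event. The symbols $\O,\Omega,\omega$ have their usual asymptotic meaning, and $a\lesssim b$ stands for $a\le Cb$. Implicit constants never depend on $n$, $m$, $\lambda$, or the sampling distribution. We write $\mathbf A^-$ for the Moore--Penrose inverse of a matrix, $A^*$ and $\ran(A)$ for the adjoint and the range of an operator, and $\Id$ for the identity. For a closed subspace $U$ of a Hilbert space, $P_U$ is the orthogonal projection onto $U$ and $\dist(h,U)=\|h-P_Uh\|$.

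The symbols $\Pr$ and $\E$ refer to all sources of randomness, while $\E_\P$ refers to a single $X\sim\P$. Weak convergence is denoted by $\leadsto$. On $\R$ it is metrized by the bounded Lipschitz distance, the largest difference between the integrals of a $1$-Lipschitz function bounded by one. The $(1-\alpha)$-quantile of a law with distribution function $F$ is $\inf\{t:F(t)\ge1-\alpha\}$. Throughout, $\alpha\in(0,1)$ is fixed.

\section{Background}\label{sec:background}

We recall KSD (Section~\ref{sec:ksd}) and the accelerated tests together with their alternatives (Section~\ref{sec:tests}), in the setting of \citet{kalinke26}.

\subsection{Kernel Stein Discrepancy}\label{sec:ksd}

Let $K_0$ be a kernel on $\X$ with RKHS $(\H,\langle\cdot,\cdot\rangle)$ and feature map $\varphi(x)=K_0(\cdot,x)$, so that $\|\varphi(x)\|^2=K_0(x,x)$. We use only the following properties of a Stein kernel for $\P_0$.

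\begin{assumption}[Stein kernel]\label{ass:stein}
$\X$ is a separable topological space, $K_0$ is continuous, $\E_{\P_0}K_0(X,X)<\infty$, and $\E_{\P_0}\varphi(X)=0$.
\end{assumption}

Under this assumption $\varphi$ is continuous and $\H$ is separable. For a Borel probability measure $\P$ with $\E_\P K_0(X,X)<\infty$, let $\mu_\P=\E_\P\varphi(X)$. The KSD between $\P$ and $\P_0$ is $\|\mu_\P\|$. The covariance operator $C_\P=\E_\P[(\varphi(X)-\mu_\P)\otimes(\varphi(X)-\mu_\P)]$ is positive and trace-class. Its eigenvalues $(\sigma_k)_k$ define the effective dimension
\[
\N_\P(\lambda)=\sum_k\frac{\sigma_k}{\sigma_k+\lambda},\qquad\lambda>0.
\]
Let $Tf=\int K_0(\cdot,x)f(x)\,\mathrm d\P_0(x)$ be the integral operator on $L^2(\P_0)$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $(\phi_k)_k$. Its powers are $T^sf=\sum_k\lambda_k^s\langle f,\phi_k\rangle_{L^2(\P_0)}\phi_k$, whenever the series converges. With $\mathfrak I:\H\to L^2(\P_0)$ denoting the inclusion, $T=\mathfrak I\mathfrak I^*$ and $C_{\P_0}=\mathfrak I^*\mathfrak I$. Hence the $\lambda_k$ are also the positive eigenvalues of $C_{\P_0}$. Finally, let
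\[
W=\sum_k\lambda_kg_k^2
\]
with independent standard normal $g_k$, and let $q_W$ be the $(1-\alpha)$-quantile of $W$.

\subsection{Nystr\"om KSD for Goodness-of-Fit Testing}\label{sec:tests}

Consider observations $X_1,X_2,\ldots\sim\P$, indices $I_1,\dots,I_m$ uniform on $[n]$, and Rademacher signs $R=(R_i)_{i=1}^n$, all independent, where $m=m(n)$.\footnote{The law of the indices changes with $n$. Our almost sure statements hold for any coupling of the index vectors across $n$ that is independent of the observations.} Put
\[
Y_i=\varphi(X_i),\qquad Z_j=Y_{I_j},\qquad \hat\mu=\frac1n\sum_{i=1}^nY_i,\qquad \hat\mu_R=\frac1n\sum_{i=1}^nR_iY_i.
\]
The quadratic-time statistic is $\|\hat\mu\|^2$, and its wild bootstrap is $\|\hat\mu_R\|^2$. With $\G_{m,m}=[\langle Z_j,Z_l\rangle]_{j,l}$, $\G_{m,n}=[\langle Z_j,Y_i\rangle]_{j,i}$, and $\tilde\G=\G_{m,n}^{\mathsf T}\G_{m,m}^-\G_{m,n}$, their Nystr\"om versions are
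\[
\tilde D_n^2=n^{-2}\,\mathbf 1_n^{\mathsf T}\tilde\G\mathbf 1_n,\qquad \tilde B_n^2=n^{-2}R^{\mathsf T}\tilde\G R.
\]
To describe them geometrically, define the projections and the \emph{Gram--Schmidt residuals}\footnote{The Gram--Schmidt formulas show that $Q_jh$ is a Borel function of $(Z_1,\dots,Z_j,h)$.}
\begin{equation}\label{eq:residuals}
Q_0=\Id,\qquad Q_j=\Id-P_{\Span(Z_1,\dots,Z_j)},\qquad d_j=\|Q_{j-1}Z_j\|\qquad(j\in[m]).
\end{equation}
The map $A:\R^m\to\H$, $a\mapsto\sum_ja_jZ_j$, satisfies $A^*A=\G_{m,m}$ and $A(A^*A)^-A^*=P_{\ran(A)}=\Id-Q_m$. Thus $\tilde\G_{i,i'}=\langle Y_i,(\Id-Q_m)Y_{i'}\rangle$, and
\begin{equation}\label{eq:projection}
\tilde D_n^2=\|(\Id-Q_m)\hat\mu\|^2=\|\hat\mu\|^2-\|Q_m\hat\mu\|^2,\qquad
\tilde B_n^2=\|\hat\mu_R\|^2-\|Q_m\hat\mu_R\|^2.
\end{equation}

The \emph{bootstrap law} is the conditional law of $n\tilde B_n^2$ given the observations and the indices. Let $\tilde q_n$ be the $(1-\alpha)$-quantile either of this law or of the empirical law of $c_b\ge1$ independent draws from it. The two Nystr\"om KSD (N-KSD) tests are
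\[
\tilde S_n=\mathbf 1_{\{n\tilde D_n^2>q_W\}},\qquad \tilde S_n'=\mathbf 1_{\{n\tilde D_n^2>\tilde q_n\}}.
\]

It remains to specify the local alternatives. Fix $c,\kappa,\theta,L>0$ and a positive sequence $(\Delta_n)_n$. Let $\mathcal P_n$ be any nonempty set of distributions $\P\ll\P_0$ that satisfy the moment condition
\begin{equation}\label{eq:moments}
\E_\P K_0^r(X,X)\le c\,r!\,\kappa^r\qquad(r=2,3,\dots)
\end{equation}
and for which $u_\P=\frac{\mathrm d\P}{\mathrm d\P_0}-1$ satisfies
\begin{equation}\label{eq:source}
u_\P\in\ran(T^\theta),\qquad \|T^{-\theta}u_\P\|_{L^2(\P_0)}\le L,\qquad \chi^2(\P,\P_0)=\|u_\P\|_{L^2(\P_0)}^2\ge\Delta_n.
\end{equation}
These are the alternatives of \citet{kalinke26}, with $L$ naming their uniform bound on $\|T^{-\theta}u_\P\|_{L^2(\P_0)}$. The type~II error of a test $S_n$ is $\beta(S_n,\mathcal P_n)=\sup_{\P\in\mathcal P_n}\Pr(S_n=0)$.

\section{Guarantees for Accelerated Testing with KSD}\label{sec:results}

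We first bound the Nystr\"om error (Section~\ref{sec:error}). We then turn to the power of the tests (Section~\ref{sec:power}) and to their level (Section~\ref{sec:level}).

\subsection{Error of the Nystr\"om-accelerated Estimator}\label{sec:error}

The following lemma (proved in Section~\ref{sec:proof-gs}) takes the place of the concentration arguments.

\begin{lemma}[Gram--Schmidt bounds]\label{lem:gs}
Let $Z_1,\dots,Z_m$ be elements of a separable Hilbert space, with $Q_j$ and $d_j$ as in \eqref{eq:residuals}.
\begin{enumerate}[label=(\roman*)]
\item If the $Z_j$ are i.i.d.\ and square-integrable with mean $\nu$, then
\[
m^2\,\E\|Q_m\nu\|^2\le\E\sum_{j=1}^md_j^2.
\]
\item For arbitrary $Z_j$ and every finite-dimensional subspace $U$,
\[
\sum_{j=1}^md_j^2\le2\dim(U)\max_{j\in[m]}\|Z_j\|^2+2\sum_{j=1}^m\dist(Z_j,U)^2.
\]
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:credit}~
\begin{enumerate}[label=(\alph*)]
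\item \tb{Origins of (i).} \citet[Lemma~4.1]{chatalic22} start from the identity $Q_m\nu=\frac1mQ_m\sum_j(\nu-Z_j)$. The obstacle is that $Q_m$ depends on the summands, and they remove it by passing to an operator norm. We keep their identity and place $Q_{j-1}$ in front of the $j$-th summand. This shrinks the summands and leaves them uncorrelated. Using fresh samples to estimate only what earlier samples missed is also the idea behind adaptive sampling \citep{deshpande06} and control functionals \citep{oates17}.
\item \tb{Origins of (ii).} \citet[Lemma~2.1]{devore13} bound the \emph{product} of Gram--Schmidt residuals in terms of an arbitrary comparison subspace, by Hadamard's inequality. Part (ii) is an additive counterpart. Sums of regularized residuals are a standard tool for kernel bandits \citep{srinivas10}.
\end{enumerate}
\end{remark}

Taking for $U$ a leading eigenspace of $C_\P$, enlarged by the mean, gives the next result (proved in Section~\ref{sec:proof-error}).

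\begin{proposition}[Mean squared Nystr\"om error]\label{prop:error}
Let Assumption~\ref{ass:stein} hold, let $\P$ satisfy \eqref{eq:moments}, and set $b_m=2\kappa\log((2+c)m)$. Then, for all $n,m\ge1$,
\[
\E\|Q_m\hat\mu\|^2\le\frac{2b_m}{m^2}\left[1+2\N_\P\!\left(\frac{b_m}m\right)\right].
\]
\end{proposition}

\begin{remark}
The corresponding step of \citet[Theorem~B.10]{kalinke26} is a tail bound, stated for large $m$ and for $n\gtrsim m^2\|C_\P\|_{\mathrm{op}}/\log m$. Proposition~\ref{prop:error} controls only the second moment, which suffices for testing, and it holds for all $n$ and $m$. For bounded kernels, \citet{hayakawa23} obtain related bounds in expectation through local Rademacher complexities.
\end{remark}

\subsection{Local Consistency}\label{sec:power}

We can now state the main theorem, which is proved in Section~\ref{sec:proof-power}.

\begin{theorem}[Local consistency of N-KSD test]\label{thm:power}
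Let Assumption~\ref{ass:stein} hold and let $s_n:=n^{\frac{2\theta}{2\theta+1}}\Delta_n\to\infty$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\sup_{\P\in\mathcal P_n}\N_\P(\lambda)\lesssim\lambda^{-\gamma}$ for some $\gamma\in(0,1]$, and $m=\Omega\big((n\log^{1-\gamma}n)^{\frac1{2-\gamma}}\big)$, or
\item $\sup_{\P\in\mathcal P_n}\N_\P(\lambda)\lesssim\log(1+\tilde c/\lambda)$ for some $\tilde c>0$, and $m=\Omega(\sqrt n\log n)$.
\end{enumerate}
Let $q_n\ge0$ be thresholds, possibly random and data-dependent, with $\sup_n\sup_{\P\in\mathcal P_n}\E q_n<\infty$. Then
\[
\sup_{\P\in\mathcal P_n}\Pr\big(n\tilde D_n^2\le q_n\big)=\O(1/s_n).
\]
In particular, the choice $q_n=q_W$ gives $\beta(\tilde S_n,\mathcal P_n)\to0$.
\end{theorem}

As the threshold only needs a bounded mean, the bootstrap is covered without any limit theorem. The following consequence is proved in Section~\ref{sec:proof-cor}.

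\begin{corollary}[Local consistency with bootstrapped threshold]\label{cor:power}
In the setting of Theorem~\ref{thm:power}, $\beta(\tilde S_n',\mathcal P_n)\to0$. The same holds if $\tilde q_n$ is computed from a separate fixed sequence $(x_i)_{i\ge1}$ and fixed indices, for $\P_0^\infty$-almost every sequence and every choice of those indices.
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \tb{Comparison to \citet{kalinke26}.} Theorem~\ref{thm:power} contains their Theorem~23. Corollary~\ref{cor:power} contains their Corollary~26, in which the bootstrap is conditioned on a null sequence. We do not need their condition $\inf_{\P\in\mathcal P_n}\|C_\P\|_{\mathrm{op}}>0$, their Assumption~2 (KSD vanishes only at $\P_0$), or their Assumption~3. The last one bounds the sub-Gaussian norm of $\langle\varphi(X)-\mu_\P,h\rangle$ by a multiple of its standard deviation, uniformly in $h\in\H$. The moment condition \eqref{eq:moments} is part of their class of alternatives, and we keep it.
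\item \tb{Fixed alternatives.} Since $d_j\le\|Z_j\|$, Lemma~\ref{lem:gs}(i), applied conditionally on the observations, gives $\E\|Q_m\hat\mu\|^2\le\E_\P K_0(X,X)/m$. By \eqref{eq:markov} and \eqref{eq:quantile} below, both tests are therefore consistent against every fixed $\P$ with $\mu_\P\ne0$ and $\E_\P K_0(X,X)<\infty$, as soon as $m\to\infty$.
\end{enumerate}
\end{remark}

\subsection{Nystr\"om-accelerated Wild Bootstrap under the Null}\label{sec:level}

Under $H_0$, no rate of approximation is needed. Our last result (proved in Section~\ref{sec:proof-null}) contains Theorem~21 of \citet{kalinke26} and the level statement in their Remark~25.

\begin{theorem}[Null limits and asymptotic level]\label{thm:null}
Let Assumption~\ref{ass:stein} hold, $\P=\P_0$, and $m\to\infty$ as $n\to\infty$. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item $n\tilde D_n^2\leadsto W$.
\item The bounded Lipschitz distance between the bootstrap law and the law of $W$ tends to zero in probability. If $m=\omega(\log n)$, it does so almost surely; that is, $n\tilde B_n^2\leadsto W$ conditionally on almost every realization of the observations and the indices.
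\item If $C_{\P_0}\ne0$, then $\E\tilde S_n\to\alpha$ and $\E\tilde S_n'\to\alpha$, where we let $c_b\to\infty$ if $\tilde q_n$ is an empirical quantile.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:proof-gs}--\ref{sec:proof-cor} establish local consistency. Section~\ref{sec:proof-null} treats the null and is independent of them.

\subsection{Proof of Lemma~\ref{lem:gs}}\label{sec:proof-gs}

\begin{enumerate}[label=(\roman*)]
\item Let $\xi_j=Q_{j-1}(\nu-Z_j)$. Given $Z_1,\dots,Z_{j-1}$, the projection $Q_{j-1}$ is fixed and $Q_{j-1}Z_j$ has mean $Q_{j-1}\nu$. Hence the $\xi_j$ are martingale differences. Also $\E\|\xi_j\|^2\le\E d_j^2$, because a variance is at most the corresponding second moment. Therefore,
\[
m^2\,\E\|Q_m\nu\|^2\overset{(a)}{=}\E\Big\|Q_m\sum_{j=1}^m\xi_j\Big\|^2\le\E\Big\|\sum_{j=1}^m\xi_j\Big\|^2\overset{(b)}{=}\sum_{j=1}^m\E\|\xi_j\|^2\le\E\sum_{j=1}^md_j^2.
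\]
In (a), $Q_mQ_{j-1}=Q_m$ and $Q_mZ_j=0$ give $Q_m\xi_j=Q_m\nu$. Step (b) is the orthogonality of martingale differences.

\item Let $v_j=Q_{j-1}Z_j/d_j$ if $d_j>0$, and $v_j=0$ otherwise. The nonzero $v_j$ are orthonormal. For an orthonormal basis $(f_k)_k$ of $U$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j\|P_Uv_j\|^2=\sum_k\sum_j\langle f_k,v_j\rangle^2\le\dim(U).
\end{equation}
Moreover,
\[
d_j=\langle Z_j,v_j\rangle=\langle Z_j,P_Uv_j\rangle+\langle Z_j-P_UZ_j,v_j\rangle\le\|Z_j\|\,\|P_Uv_j\|+\dist(Z_j,U).
\]
Square this using $(a+b)^2\le2a^2+2b^2$, sum over $j$, and apply \eqref{eq:bessel}.\qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:error}}\label{sec:proof-error}

Let $\zeta=K_0(X,X)/(2\kappa)$. By \eqref{eq:moments}, $\E_\P\zeta^r/r!\le c2^{-r}$ for $r\ge2$, and so $\E_\P\zeta\le\sqrt{c/2}$. Thus $\E_\P e^\zeta\le1+\sqrt{c/2}+c/2\le2+c$. Each $Z_j$ has the law of $\varphi(X)$, so Jensen's inequality yields
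\begin{equation}\label{eq:max}
\E\max_{j\in[m]}\|Z_j\|^2\le2\kappa\log\sum_{j=1}^m\E e^{\|Z_j\|^2/(2\kappa)}\le b_m.
\end{equation}
Set $\lambda=b_m/m$. Let $U_0$ be spanned by the eigenvectors of $C_\P$ with $\sigma_k>\lambda$, and let $U=U_0+\R\mu_\P$. Then
\begin{equation}\label{eq:subspace}
\dim(U)\le1+\sum_{k:\,\sigma_k>\lambda}1,\qquad
\E\dist(Z_j,U)^2\le\E\dist(Z_j-\mu_\P,U_0)^2=\sum_{k:\,\sigma_k\le\lambda}\sigma_k.
\end{equation}
Consequently,
\begin{align*}
m^2\,\E\|Q_m\hat\mu\|^2&\overset{(a)}{\le}\E\sum_{j=1}^md_j^2\overset{(b)}{\le}2b_m\dim(U)+2m\,\E\dist(Z_1,U)^2\\
&\overset{(c)}{\le}2b_m\Big[1+\sum_k\min(1,\sigma_k/\lambda)\Big]\overset{(d)}{\le}2b_m\big[1+2\N_\P(\lambda)\big].
\end{align*}
For (a), apply Lemma~\ref{lem:gs}(i) conditionally on the observations, given which the $Z_j$ are i.i.d.\ with mean $\hat\mu$. Lemma~\ref{lem:gs}(ii) and \eqref{eq:max} give (b). Step (c) combines \eqref{eq:subspace} with $m=b_m/\lambda$, and (d) uses $\min(1,x)\le2x/(1+x)$ for $x\ge0$.\qed

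\subsection{Proof of Theorem~\ref{thm:power}}\label{sec:proof-power}

Fix $\P\in\mathcal P_n$. We bound the type~II error by a ratio, and then estimate its denominator and its numerator.

\begin{itemize}
\item \tb{Decomposition.} Write $\mu_\P=(\mu_\P-\hat\mu)+Q_m\hat\mu+(\Id-Q_m)\hat\mu$. By \eqref{eq:projection}, the event $n\tilde D_n^2\le q_n$ implies that
\[
n\|\mu_\P\|^2\le3\big(n\|\mu_\P-\hat\mu\|^2+n\|Q_m\hat\mu\|^2+q_n\big).
\]
Independence gives $n\E\|\mu_\P-\hat\mu\|^2\le\E_\P K_0(X,X)$. Hence, if $\mu_\P\ne0$, Markov's inequality shows that
\begin{equation}\label{eq:markov}
\Pr\big(n\tilde D_n^2\le q_n\big)\le\frac{3\big(\E_\P K_0(X,X)+n\E\|Q_m\hat\mu\|^2+\E q_n\big)}{n\|\mu_\P\|^2}.
\end{equation}

\item \tb{Denominator.} Let $a_k=\langle u_\P,\phi_k\rangle_{L^2(\P_0)}$. As $u_\P\in\ran(T^\theta)$ lies in the closed span of the $\phi_k$, \eqref{eq:source} gives $\sum_ka_k^2\ge\Delta_n$ and $\sum_k\lambda_k^{-2\theta}a_k^2\le L^2$. As $\mu_{\P_0}=0$, we have $\mu_\P=\int\varphi\,u_\P\,\mathrm d\P_0$, and so $\|\mu_\P\|^2=\langle u_\P,Tu_\P\rangle_{L^2(\P_0)}=\sum_k\lambda_ka_k^2$. Now use $1\le x+x^{-2\theta}$, valid for all $x>0$, with $x=n^{\frac1{2\theta+1}}\lambda_k$. This yields\footnote{The spectral formula for KSD is due to \citet[Proposition~1]{hagrass24}. Inequality \eqref{eq:signal} is an additive form of the interpolation bound used by \citet{balasubramanian21} for $\theta=1/2$ and by \citet[Lemma~A.2]{kalinke26} for all $\theta>0$.}
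\begin{equation}\label{eq:signal}
s_n\le n^{\frac{2\theta}{2\theta+1}}\sum_ka_k^2\le\sum_k\big(n\lambda_k+\lambda_k^{-2\theta}\big)a_k^2\le n\|\mu_\P\|^2+L^2.
\end{equation}
The denominator of \eqref{eq:markov} is thus at least $s_n-L^2$, which is positive for large $n$.

\item \tb{Numerator.} By \eqref{eq:moments}, $\E_\P K_0(X,X)\le\sqrt{2c}\,\kappa$, and $\E q_n$ is bounded by assumption. Since $b_m$ is of order $\log m$, Proposition~\ref{prop:error} gives, for $m\ge3$,
\[
\E\|Q_m\hat\mu\|^2\lesssim\frac{\log^{1-\gamma}m}{m^{2-\gamma}}\quad\text{in case (i)},\qquad
\E\|Q_m\hat\mu\|^2\lesssim\frac{\log^2m}{m^2}\quad\text{in case (ii)}.
\]
Both bounds decrease in $m\ge3$, so we may evaluate them at the assumed lower bound on $m$. There $\log m\lesssim\log n$, while $m^{2-\gamma}$ is of order $n\log^{1-\gamma}n$ in case (i), and $m^2$ is of order $n\log^2n$ in case (ii). In both cases, $n\E\|Q_m\hat\mu\|^2=\O(1)$.
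\end{itemize}
No constant depends on $\P$, so \eqref{eq:markov} is $\O(1/s_n)$ uniformly over $\mathcal P_n$.\qed

\subsection{Proof of Corollary~\ref{cor:power}}\label{sec:proof-cor}

A law on $[0,\infty)$ with $(1-\alpha)$-quantile $q$ gives mass at least $\alpha$ to $[q,\infty)$, so its mean is at least $\alpha q$. Apply this to the bootstrap law, or to the empirical law of the $c_b$ draws. With $\E_R$ denoting the expectation over the signs alone, \eqref{eq:projection} gives
\begin{equation}\label{eq:quantile}
\alpha\,\E_R\tilde q_n\le\E_R\,n\tilde B_n^2\le\E_R\,n\|\hat\mu_R\|^2=\frac1n\sum_{i=1}^nK_0(X_i,X_i).
\end{equation}
For $\P\in\mathcal P_n$, the right-hand side has mean at most $\sqrt{2c}\,\kappa$. Along $\P_0^\infty$-almost every fixed sequence, it is bounded in $n$ by the strong law of large numbers, and it does not involve the indices. In both situations, Theorem~\ref{thm:power} applies with $q_n=\tilde q_n$.\qed

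\subsection{Proof of Theorem~\ref{thm:null}}\label{sec:proof-null}

Both error terms in \eqref{eq:projection} are controlled by $\varepsilon_n=\frac1n\sum_{i=1}^n\|Q_mY_i\|^2$.

\begin{itemize}
\item \tb{Convergence of $\varepsilon_n$.} Fix $\eta>0$ and partition the separable space $\H$ into countably many Borel cells of diameter at most $\eta$. Since $\E\|Y_1\|^2<\infty$, there are finitely many cells $A_1,\dots,A_N$ of positive probability whose union $A$ satisfies $\E\big[\|Y_1\|^2\mathbf 1_{\{Y_1\notin A\}}\big]<\eta^2$. Let $p=\frac12\min_{l\in[N]}\Pr(Y_1\in A_l)$. Let $E_n$ be the event that each $A_l$ contains at least $pn$ of $Y_1,\dots,Y_n$ and that $\frac1n\sum_i\|Y_i\|^2\mathbf 1_{\{Y_i\notin A\}}\le\eta^2$. By the strong law, almost surely $E_n$ holds for all large $n$.

If every $A_l$ contains some $Z_j$, then $\|Q_mY_i\|\le\eta$ for all $Y_i\in A$, and hence $\varepsilon_n\le2\eta^2$ on $E_n$. Conditioning on the observations, we obtain
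\[
\Pr\big(E_n\cap\{\varepsilon_n>2\eta^2\}\big)\le N(1-p)^m.
\]
As $\eta$ is arbitrary, $\varepsilon_n\to0$ in probability. If $m=\omega(\log n)$, the bound is summable in $n$, and $\varepsilon_n\to0$ almost surely by the Borel--Cantelli lemma. In either case $\E\varepsilon_n\to0$, because $\varepsilon_n$ is dominated by the uniformly integrable averages $\frac1n\sum_i\|Y_i\|^2$.

\item \tb{Proof of (i).} Condition on the indices and on the $Y_i$ that they select. This fixes $Q_m$, which maps every selected $Y_i$ to zero. The remaining $Y_i$ are still independent and centered. Thus the cross terms in $\|\sum_iQ_mY_i\|^2$ have mean zero, and $n\E\|Q_m\hat\mu\|^2=\E\varepsilon_n\to0$. The claim follows from \eqref{eq:projection}, Theorem~\ref{thm:classical}, and Slutsky's lemma.

\item \tb{Proof of (ii).} By \eqref{eq:projection},
\[
\E_R\big|n\|\hat\mu_R\|^2-n\tilde B_n^2\big|=\E_R\,n\|Q_m\hat\mu_R\|^2=\varepsilon_n.
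\]
Hence the bootstrap law is within bounded Lipschitz distance $\varepsilon_n$ of the conditional law of $n\|\hat\mu_R\|^2$. The latter converges almost surely to the law of $W$ by Theorem~\ref{thm:classical}.

\item \tb{Proof of (iii).} Here $W=\lambda_1g_1^2+W'$, with $\lambda_1>0$ and $W'$ independent of $g_1$. The first summand has a density that is positive on $(0,\infty)$. So the distribution function $F$ of $W$ is continuous, and strictly increasing wherever it is positive. In particular, $F(q_W)=1-\alpha$, and
\[
F(q_W-\delta)<1-\alpha<F(q_W+\delta)\qquad\text{for all }\delta>0.
\]
By (ii), the bootstrap distribution function converges in probability to $F$ at $q_W\pm\delta$. So does the empirical distribution function of the $c_b$ draws, since it is conditionally unbiased with variance at most $1/c_b$. Hence $\tilde q_n\to q_W$ in probability. By (i) and Slutsky's lemma, both rejection probabilities tend to $1-F(q_W)=\alpha$.\qed
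\end{itemize}

\appendix
\section{Additional Result}\label{sec:appendix}

The limits for the quadratic-time statistic \citep[Section~6.4.1]{serfling80} and for its wild bootstrap \citep[Theorem~3.1]{dehling94} are classical, and \citet{kalinke26} quote them as well. We use them only for Theorem~\ref{thm:null}. For completeness, we include the standard truncation proof.

\begin{theoremA}[Limits for the quadratic-time test]\label{thm:classical}
Let Assumption~\ref{ass:stein} hold and $\P=\P_0$. Then $n\|\hat\mu\|^2\leadsto W$. Moreover, $n\|\hat\mu_R\|^2\leadsto W$ conditionally on almost every sequence $(X_i)_{i\ge1}$.
\end{theoremA}

\begin{proof}
Let $\Pi_N$ be the projection onto the eigenvectors of $C_{\P_0}$ belonging to $(\lambda_k)_{k\le N}$. Put $W_N=\sum_{k\le N}\lambda_kg_k^2$ and $t_N=\sum_{k>N}\lambda_k$. The multivariate central limit theorem gives $n\|\Pi_N\hat\mu\|^2\leadsto W_N$. The remainder $n\|(\Id-\Pi_N)\hat\mu\|^2$ has mean $t_N$, and so does $W-W_N\ge0$. The bounded Lipschitz distance between the laws of $n\|\hat\mu\|^2$ and $W$ therefore has limit superior at most $2t_N$, which vanishes as $N\to\infty$.

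For the second claim, the strong law shows that almost every sequence satisfies, for all $N$,
\[
\frac1n\sum_{i=1}^n\Pi_NY_i\otimes\Pi_NY_i\to\Pi_NC_{\P_0}\Pi_N,\qquad
\frac1n\sum_{i=1}^n\|(\Id-\Pi_N)Y_i\|^2\to t_N,\qquad
\max_{i\in[n]}\frac{\|Y_i\|^2}n\to0.
\]
Fix such a sequence. The Lindeberg--Feller theorem gives $n\|\Pi_N\hat\mu_R\|^2\leadsto W_N$, and the mean of the remainder $n\|(\Id-\Pi_N)\hat\mu_R\|^2$ over the signs tends to $t_N$. We conclude as before.
\end{proof}

\end{document}
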